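# ROBUST M-ESTIMATION OF A STRUCTURED DISPERSION MATRIX FOR ARBITRARY SIGNALS IN SPHERICAL NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a $p$-variate observation be the sum of a signal with an arbitrary distribution spanning $q<p$ dimensions and a non-zero noise which is spherical given the signal. For a weight function $w$ of Maronna's type, we show that the M-functional of dispersion has the form $\Gamma+\sigma^2I_p$ for all such distributions, with $\Gamma$ non-negative definite and spanning the signal space, if and only if $s^{p/2+1}w(s)$ is strictly convex. Under this condition, or for any such weight when the noise is unimodal, the population likelihood equations of the structured model have exactly one solution of rank $q$. For fixed $p$, known $q$ and large samples, Bhandary's iteration then converges from every starting matrix to the global optimum, which is consistent. The $t$ weights satisfy the condition. Huber's weights do not, and in every dimension they can estimate the signal direction inconsistently.

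*Key words and phrases:* M-estimation, signal processing, non-elliptical distribution, signal subspace, global convergence, generalized Stieltjes transform.

## 1. Introduction

Subspace methods in signal processing rest on the additivity of covariance. When $q$ signals are observed in white noise, the covariance matrix is $\Gamma+\sigma^2I_p$, and its $q$ leading eigenvectors span the signal space. To protect these methods against outliers, Bhandary (1991) proposed an M-estimator with this structure and an iteration for computing it. He derived it for elliptical observations, assumed for the limit distribution that the likelihood equations have a unique solution, and examined convergence by simulation.

Signal plus noise, however, is seldom elliptical. A binary signal in normal noise is not, and neither is a normal signal in independent $t$ noise. Moreover, M-functionals are not additive. Symmetry shows that $p-q$ of their eigenvalues are equal, but it does not show that these are the smallest. It is therefore not clear that the robust estimate finds the signals at all.

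We settle this question for the weights described in Section 2, with no moment assumptions. The answer depends on the function $F(s)=s^{p/2+1}w(s)$.

(i) If $F$ is strictly convex, the M-functional has the right structure for every signal distribution and every spherical noise without an atom at zero. It is the only solution of rank $q$ of the structured population equations. For fixed $p$, known $q$ and large samples, the iteration reaches the global optimum from every start.

(ii) If the noise is unimodal given the signal, the same holds without any condition on $F$.

(iii) If $F$ is not strictly convex, the structure fails for some distribution with one signal, whose size may depend on the length of the noise. For Huber's weights it fails even with independent signal and noise, and the signal becomes the direction of *least* dispersion.

## 2. Model and assumptions

*Model.* Let
$$X=Y+N,\qquad Y=AS, \tag{2.1}$$
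where $S$ is the vector of signals, $A$ is an unknown matrix and $N$ is the noise. The signal space $\mathcal S$ is the smallest subspace of $R^p$ containing $Y$ almost surely. Its dimension is $q$, where $1\le q<p$. The distribution of $X$ is $P$.

ASSUMPTIONS.

(a) $w$ is positive, continuous and non-increasing on $[0,\infty)$.

(b) $\phi(s)=sw(s)$ is non-decreasing, and $K=\sup\phi$ satisfies $p<K<\infty$.

(c) $\phi$ has a continuous positive derivative on the interval where $\phi<K$.

(d) Given $Y$, the distribution of $N$ is spherical, and $N\ne0$ almost surely.

These are in force throughout. Assumptions (a)–(c) are essentially those of Maronna (1976), with differentiability added. By (d), $P$ gives no mass to hyperplanes. Put
$$a=p/2,\qquad F(s)=s^a\phi(s).$$
The positive results require one of the following two conditions.

(W) $F$ is strictly convex.

(U) Given $Y$, the noise has a density which is non-increasing in $|N|$.

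The $t$ weight $w(s)=(\nu+p)/(\nu+s)$, $\nu>0$, satisfies (W), because
$$F''(s)=(\nu+p)s^{a-1}\,\frac{a(a+1)\nu^2+2(a^2-1)\nu s+a(a-1)s^2}{(\nu+s)^3}>0 .$$
Huber's weight $w(s)=\beta^{-1}\min(1,\kappa^2/s)$, with $\kappa^2/\beta>p$, satisfies (a)–(c). It violates (W), since $F'$ jumps downwards at $\kappa^2$. Condition (U) covers every normal scale mixture as noise, even if the signal shares its random scale. In particular it covers the $p$-variate $t$ distribution with scale matrix $\Gamma+\sigma^2I_p$.

*The estimate.* For a distribution $Q$ and a positive definite $\Sigma$, write $d^2=X'\Sigma^{-1}X$ and $\rho(s)=\int_0^sw$. Define
$$T_Q(\Sigma)=E_Q[w(d^2)XX'],\qquad L_Q(\Sigma)=\log|\Sigma|+E_Q[\rho(d^2)-\rho(|X|^2)]. \tag{2.2}$$
Thus $L_Q$ is the negative log-likelihood criterion, and its gradient is $\Sigma^{-1}(\Sigma-T_Q(\Sigma))\Sigma^{-1}$. The unstructured M-functional $\Sigma_0$ is the solution of $T_P(\Sigma)=\Sigma$.

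The structured estimate minimizes $L_Q$, with $Q$ the empirical distribution, over
$$\mathcal M=\{BB'+\sigma^2I_p:\ B\text{ is }p\times q,\ \sigma^2>0\}.$$
With $T=T_Q(\Sigma)$, equations (4.2) and (4.3) of Bhandary (1991) are equivalent to
$$(T-\Sigma)B=0,\qquad \operatorname{tr}(T-\Sigma)=0. \tag{2.3}$$
Let $\Pi(T)$ be obtained from $T$ by replacing its $p-q$ smallest eigenvalues by their mean. In case of a tie, $\Pi(T)$ is the set of possible results. Bhandary's iteration is
$$\Sigma^{(k+1)}\in\Pi\big(T_Q(\Sigma^{(k)})\big). \tag{2.4}$$
We call $\Sigma$ a *fixed point* for $Q$ if $\Sigma\in\Pi(T_Q(\Sigma))$. Every fixed point solves (2.3). The column space of $B$ is written $\mathcal C(B)$, and $\|\cdot\|$ is the Frobenius norm.

## 3. Literature review

The closest earlier results fall into three groups.

(i) For unstructured M-estimates, existence, uniqueness and computation were treated by Maronna (1976) and Kent and Tyler (1991). Uniqueness is explained by geodesic convexity (Auderset *et al.* (2005), Dümbgen and Tyler (2016)), which we also use. Yi and Tyler (2026) treat reweighting under geodesically convex constraints. The set $\mathcal M$ is in general not of this kind.

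(ii) For the normal likelihood on $\mathcal M$, Tipping and Bishop (1999) described all stationary points. Sun *et al.* (2016) derived the analogue of (2.4) for Tyler's loss by majorization, and Bouchard *et al.* (2021) gave Riemannian algorithms. Neither proves that the global optimum is reached. Lerman and Zhang (2024) prove subspace recovery by a related iteration from a sufficiently accurate start.

(iii) Non-elliptical signal models were studied by Visuri *et al.* (2001) for sign and rank covariance matrices, and by Todros and Hero (2015) for measure-transformed covariance matrices. In both cases the weights do not involve the matrix being estimated. Couillet (2015) analysed M-estimates for signal plus impulsive noise when $p$ grows in proportion to the sample size. Nordhausen and Tyler (2015) pointed out that robust scatter matrices lack additivity. Nordhausen *et al.* (2018) use the equality of the noise eigenvalues to test for $q$, but their theory for robust scatter matrices assumes ellipticity.

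We know of no earlier characterization of the weights that preserve the signal structure.

Section 4 proves a sign property on which the rest depends. Section 5 applies it to the likelihood equations. Section 6 deals with the iteration and the large-sample behaviour of the estimate. Section 7 shows that (W) is necessary.

## 4. Signs of the weighted cross-moments

In the three lemmas of this section, $\Sigma=\operatorname{Diag}(\lambda_1,\dots,\lambda_p)$, $y\in R^p$ and $\tau>0$ are fixed, and $i\neq j$. We write $E_S$ and $E_B$ for expectation when $X$ is uniform on the sphere and on the ball with centre $y$ and radius $\tau$.

For $m>0$, the function
$$h(r)=mr+\sum_{k=1}^p\frac{y_k^2\,r}{\lambda_k+r}$$
maps $[0,\infty)$ onto itself and has $h'\ge m$. Let $r=r(m)$ solve $h(r)=\tau^2$, and put
$$b_k=\frac{\lambda_k}{\lambda_k+r},\qquad C=E_S(m+d^2)^{-a}.$$

LEMMA 4.1. *For every $m>0$,*
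$$E_S[X_iX_j(m+d^2)^{-a}]=y_iy_j\,b_ib_j\,C, \tag{4.1}$$
$$E_B[X_iX_j(m+d^2)^{-a-1}]=y_iy_j\,b_ib_j\,C\,r/\tau^2. \tag{4.2}$$

PROOF. Regard $r$ first as a free variable. Completing the square gives
$$|x-y|^2+r(m+x'\Sigma^{-1}x)=\sum_k\frac{(x_k-b_ky_k)^2}{b_k}+h(r).$$
Let $g(x)$ be $1$ or $x_ix_j$, and put $\bar g(r)=(b_1\cdots b_p)^{1/2}g(b_1y_1,\dots,b_py_p)$. For $\theta,\alpha>0$ we have
$$(m+d^2)^{-\alpha}=\frac{\theta^\alpha}{\Gamma(\alpha)}\int_0^\infty r^{\alpha-1}e^{-\theta r(m+d^2)}dr .$$
Evaluating the normal integral in $x$, we obtain
$$\int e^{-\theta|x-y|^2}\frac{g(x)}{(m+d^2)^{\alpha}}\,dx=\frac{\pi^a\theta^{\alpha-a}}{\Gamma(\alpha)}\int_0^\infty e^{-\theta h(r)}r^{\alpha-1}\bar g(r)\,dr. \tag{4.3}$$
Let $R=\tau^2$ vary. For $\alpha=a$ and $\alpha=a+1$, the left side equals, respectively,
$$\frac{\pi^a}{\Gamma(a)}\int_0^\infty e^{-\theta R}R^{a-1}E_S\frac{g(X)}{(m+d^2)^{a}}\,dR,\qquad \frac{\pi^a\theta}{\Gamma(a+1)}\int_0^\infty e^{-\theta R}R^{a}E_B\frac{g(X)}{(m+d^2)^{a+1}}\,dR .$$
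Substitute $R=h(r)$ on the right of (4.3). By uniqueness of Laplace transforms and continuity in $R$,
$$R^{a-1}E_S\frac{g(X)}{(m+d^2)^{a}}=\frac{r^{a-1}\bar g(r)}{h'(r)},\qquad R^{a}E_B\frac{g(X)}{(m+d^2)^{a+1}}=\frac{r^{a}\bar g(r)}{h'(r)} .$$
Divide both identities for $g=x_ix_j$ by the first identity for $g=1$. ∎

A *complete Bernstein function* is a finite function on $(0,\infty)$ of the form $c_0+c_1m+\int_{(0,\infty)} m(m+u)^{-1}\zeta(du)$, with $c_0,c_1\ge0$ and $\zeta$ a positive measure. These functions form a convex cone which is closed under composition and pointwise limits (Schilling *et al.* (2012), Theorem 6.2 and Corollary 7.6).

LEMMA 4.2. *There are non-negative random variables $U_j$ and $U_j^*$ such that, for all $m>0$,*
$$b_j/m=E(m+U_j)^{-1},\qquad b_jr/\tau^2=E(m+U_j^*)^{-1}.$$

PROOF. The number $z=1/r$ is the unique positive solution of
$$z=\tau^{-2}\Big(m+\sum_k\frac{y_k^2z}{1+\lambda_kz}\Big).$$
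Iterate the right side from $z=0$. For each $m$ the iterates increase and are bounded, so they converge to this solution. Each iterate is a complete Bernstein function of $m$. Hence so are $z$ and $b_j=\lambda_jz/(1+\lambda_jz)$. Since $b_j\to1$ as $m\to\infty$, it follows that $b_j=E[m/(m+U_j)]$ for some $U_j\ge0$.

Next,
$$b_jr=\lambda_j(1-b_j)=\lambda_jE[U_j/(m+U_j)].$$
As $m\to\infty$ we have $mr\to\tau^2$, so $\lambda_jEU_j=\tau^2$. Take for $U_j^*$ the size-biased version of $U_j$. ∎

For $u>0$ define the continuous functions
$$G_S(u)=E_S\big[X_iX_j\,d^{-2a-2}(d^2-u)_+\big],\qquad G_B(u)=E_B\big[X_iX_j\,d^{-2a-2}1\{d^2>u\}\big].$$

LEMMA 4.3. *Each of $a(a+1)u^{a-1}G_S(u)$ and $(a+1)u^aG_B(u)$ equals $y_iy_j$ times a probability density on $(0,\infty)$.*

PROOF. If $(D_1,D_2,D_3)$ has the Dirichlet distribution with parameters $(1,1,a)$, then
$$c_1^{-1}c_2^{-1}c_3^{-a}=E(D_1c_1+D_2c_2+D_3c_3)^{-a-2}\qquad(c_1,c_2,c_3>0).$$
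This is a classical identity for Dirichlet averages; see Carlson (1977). Take the Dirichlet vector, $U_i$, $U_j$, $U_j^*$ and $d^2$ independent, with $d^2$ distributed as under $E_S$. Put
$$V=D_1U_i+D_2U_j+D_3d^2,\qquad V^*=D_1U_i+D_2U_j^*+D_3d^2 .$$
By Lemma 4.2, the right sides of (4.1) and (4.2) are
$$y_iy_j\,m^2E(m+V)^{-a-2}\qquad\text{and}\qquad y_iy_j\,m\,E(m+V^*)^{-a-2}.$$

Differentiation in $s$ verifies that
$$\frac{s^{a+1}}{(m+s)^{a}}=a(a+1)m^2\int_0^\infty\frac{(s-u)_+\,u^{a-1}}{(m+u)^{a+2}}\,du,\qquad \frac{s^{a+1}}{(m+s)^{a+1}}=(a+1)m\int_0^s\frac{u^{a}\,du}{(m+u)^{a+2}} .$$
Use these with $s=d^2$ on the left of (4.1) and (4.2). Fubini's theorem gives, for all $m>0$,
$$\int_0^\infty\frac{a(a+1)u^{a-1}G_S(u)}{(m+u)^{a+2}}\,du=\frac{y_iy_jb_ib_jC}{m^2}=y_iy_jE(m+V)^{-a-2}, \tag{4.4}$$
$$\int_0^\infty\frac{(a+1)u^{a}G_B(u)}{(m+u)^{a+2}}\,du=y_iy_jE(m+V^*)^{-a-2}.$$
The numerators on the left are integrable, with $L^1$ norms at most $E_S|X_iX_j|$ and $E_B|X_iX_j|$.

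A finite signed measure $\zeta$ on $[0,\infty)$ is determined by this transform, because
$$\Gamma(a+2)\int\frac{\zeta(du)}{(m+u)^{a+2}}=\int_0^\infty e^{-mt}t^{a+1}\int e^{-tu}\zeta(du)\,dt .$$
Hence the two numerators are densities of $y_iy_j$ times the distributions of $V$ and $V^*$. ∎

THEOREM 4.1. *Assume (W) or (U) in model (2.1). Let $\Sigma$ be positive definite, and take coordinates in any orthonormal basis of its eigenvectors. Then, for $i\ne j$ and almost every $y$,*
$$t_{ij}(y)=E[w(d^2)X_iX_j\mid Y=y]$$
*is positive, zero or negative according as $y_iy_j$ is.*

PROOF. We have $w(d^2)=d^{-2a-2}F(d^2)$ and $F(0)=F'(0+)=0$.

Under (W), $F(s)=\int(s-u)_+\,dF'(u)$, and the positive measure $dF'$ charges every interval. Thus
$$E_S[w(d^2)X_iX_j]=\int G_S\,dF',$$
which has the sign of $y_iy_j$ by Lemma 4.3. Given $Y$, the noise is a mixture of uniform distributions on spheres, and the claim follows.

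Under (U), the noise is conditionally a mixture of uniform distributions on balls. Here
$$E_B[w(d^2)X_iX_j]=\int G_B\,dF,$$
and $F$ is strictly increasing by (a) and (b). Lemma 4.3 applies again. ∎

## 5. Solutions of the likelihood equations

The first lemma is essentially known (Section 3(i)). We include the proof because its form is needed later.

LEMMA 5.1. *For symmetric $H$ and any $Q$, the function $t\mapsto L_Q(e^{tH})$ is convex. There is a $t_0$ such that $L_P(e^{t_0H})>2$ whenever $\|H\|=1$. The equation $T_P(\Sigma)=\Sigma$ has exactly one solution $\Sigma_0$, which is the unique minimizer of $L_P$.*

PROOF. Let $H$ have eigenvalues $h_k$, and use its eigenvectors as coordinates. The function $\log\sum_kX_k^2e^{-th_k}$ is convex in $t$, and $\rho(e^x)$ is strictly increasing and convex in $x$. This gives convexity. Under $P$ all the $X_k$ are non-zero, so the convexity is strict unless $H$ is scalar.

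As $t\to\infty$, the derivative of $L_P(e^{tH})$ tends to
$$\operatorname{tr}H+K\max(0,-\min_kh_k).$$
This is positive for $H\ne0$, since $K>p$. As $L_P(I)=0$, the open sets $\{H:L_P(e^{tH})>2\}$ increase with $t$ and cover the unit sphere. Compactness gives $t_0$. By convexity, $L_P$ has compact level sets, so it has a minimizer, which solves the equation.

By affine equivariance, two distinct solutions may be taken to be $I$ and $e^H$. Strict convexity forces $H$ to be scalar. Taking traces then gives $E\phi(|X|^2)=E\phi(c|X|^2)=p$ with $c\ne1$. By (b) and (c) this requires $\phi(|X|^2)=K$ almost surely, which contradicts $K>p$. ∎

In the rest of this section we assume (W) or (U), and write $T=T_P(\Sigma)$.

LEMMA 5.2. *Let $v$ and $e$ be orthonormal eigenvectors of $\Sigma$ with eigenvalues $\lambda\le\lambda'$, and let $e\perp\mathcal S$. Then*
$$v'Tv/\lambda\ \ge\ e'Te/\lambda',$$
*with equality only if $\lambda=\lambda'$ and $v\perp\mathcal S$.*

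PROOF. Write $d^2=s_1+s_2+s_3$, where $s_1=(v'X)^2/\lambda$ and $s_2=(e'X)^2/\lambda'$ are almost surely positive. The difference of the two sides is
$$E[(s_1-s_2)w(s_1+s_2+s_3)].$$
The integrand is strictly increasing in $s_1$, since $s_1w(d^2)=\phi(d^2)s_1/d^2$ and $w$ is non-increasing. If $\lambda<\lambda'$, raising $\lambda$ to $\lambda'$ therefore strictly lowers the difference.

If $\lambda=\lambda'$, apply Theorem 4.1 to the eigenvectors $(v\pm e)/\sqrt2$. The product of these two coordinates is $\{(v'X)^2-(e'X)^2\}/2$ for $X$ and $(v'Y)^2/2$ for $Y$. So the difference is non-negative, and it is zero only if $v'Y=0$ almost surely. ∎

LEMMA 5.3. *If $T$ commutes with $\Sigma$, then $\mathcal S$ is invariant under $\Sigma$.*

PROOF. Take coordinates in which $\Sigma=\operatorname{Diag}(\lambda_1,\dots,\lambda_p)$, and condition on $Y=y$. The mean of $\rho(d^2)$ over a sphere centred at $y$ is unchanged when $N$ is rotated in the $(i,j)$ plane. Differentiating with respect to the angle gives
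$$E\big[w(d^2)(X_iN_j/\lambda_i-X_jN_i/\lambda_j)\mid Y=y\big]=0 .$$
For indices with $y_i\ne0$, put $\ell_i=E[w(d^2)X_i\mid Y=y]/(\lambda_iy_i)$. Since $N=X-y$, we get for such indices
$$(\lambda_i^{-1}-\lambda_j^{-1})\,t_{ij}(y)=(\ell_i-\ell_j)\,y_iy_j .$$
By Theorem 4.1, $\ell_i=\ell_j$ if and only if $\lambda_i=\lambda_j$, and
$$|\lambda_i^{-1}-\lambda_j^{-1}|\,t_{ij}(y)=|\ell_i-\ell_j|\,y_iy_j .$$
If $y_i=0$, then $t_{ij}(y)=0$ for $j\neq i$, so such indices can be omitted below.

Fix $e\perp\mathcal S$ and put $z_i=e_iy_i$, so that $\sum z_i=0$. We have $|\ell_i-\ell_j|=\int(1\{\ell_i\le u\}-1\{\ell_j\le u\})^2du$, and hence
$$\sum_{i\neq j}|\lambda_i^{-1}-\lambda_j^{-1}|\,e_ie_j\,t_{ij}(y)=\sum_{i,j}|\ell_i-\ell_j|z_iz_j=-2\int\Big(\sum_{i:\,\ell_i\le u}z_i\Big)^2du. \tag{5.1}$$
The left side has mean zero over $Y$, because $T_{ij}=0$ whenever $\lambda_i\ne\lambda_j$. The right side is never positive, so it vanishes almost surely.

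It follows that $\sum_{i:\lambda_i=\lambda}e_iY_i=0$ almost surely, for each eigenvalue $\lambda$. Thus the projection of $e$ on each eigenspace of $\Sigma$ lies in $\mathcal S^\perp$. Therefore $\mathcal S^\perp$ and $\mathcal S$ are invariant. ∎

THEOREM 5.1. *Assume (W) or (U).*

(i) *$\Sigma_0=\Gamma_0+\sigma_0^2I_p$, where $\sigma_0^2>0$ and $\Gamma_0$ is non-negative definite with column space $\mathcal S$.*

(ii) *If $\Sigma=BB'+\sigma^2I_p$ solves (2.3) for $P$, with $B$ of any rank less than $p$, then $\mathcal C(B)\subseteq\mathcal S$.*

(iii) *$\Sigma_0$ is the only such solution with $B$ of rank $q$, and it is the only fixed point for $P$.*

PROOF. (i) The distribution $P$ is invariant under the orthogonal maps that fix $\mathcal S$ pointwise. By uniqueness, $\Sigma_0$ leaves $\mathcal S$ invariant and equals a scalar $\sigma_0^2$ on $\mathcal S^\perp$. Suppose an eigenvector in $\mathcal S$ had eigenvalue at most $\sigma_0^2$. Lemma 5.2 with $T=\Sigma_0$ would give $1>1$.

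(ii) By (2.3), $T=\Sigma$ on $\mathcal C(B)$. Since $\Sigma$ is scalar on $\mathcal C(B)^\perp$, the two matrices commute. By Lemma 5.3, $\mathcal S^\perp$ is spanned by eigenvectors of $\Sigma$.

Suppose one of them, a unit vector $e$, has eigenvalue $\lambda'>\sigma^2$. Then $e\in\mathcal C(B)$ and $e'Te/\lambda'=1$. Lemma 5.2 gives $v'Tv>\sigma^2$ for every unit vector $v\perp\mathcal C(B)$. This contradicts $\operatorname{tr}(T-\Sigma)=0$. Hence $\Sigma=\sigma^2I$ on $\mathcal S^\perp$, which is (ii).

(iii) If $B$ has rank $q$, then $\mathcal C(B)=\mathcal S$. By symmetry $T$ is scalar on $\mathcal S^\perp$, so (2.3) gives $T=\Sigma$. Thus $\Sigma=\Sigma_0$.

At a fixed point with $B$ of rank less than $q$, the $q$-th largest eigenvalue of $T$ equals the mean of the last $p-q$. These are then all equal, so $\Sigma=T$ and $\Sigma=\Sigma_0$. This contradicts (i). Finally, $\Sigma_0$ is itself a fixed point by (i). ∎

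Part (iii) establishes, in model (2.1), the uniqueness that Bhandary (1991, Theorem 5.1) assumed. It is necessarily uniqueness of $\Sigma$ rather than of $B$. Part (ii) shows that a wrong choice of rank never produces a false signal direction in the population.

## 6. Convergence of the iteration and consistency of the estimate

Neighbourhoods of $P$ refer to weak convergence. The integrands in (2.2) are continuous, and they are bounded in $X$ locally uniformly in $\Sigma$. Hence $L_Q(\Sigma)$ and $T_Q(\Sigma)$ are jointly continuous in $(Q,\Sigma)$. For $Q$ near $P$, $T_Q(I)$ is positive definite, and therefore so is every $T_Q(\Sigma)$.

The next two lemmas need neither (W) nor (U).

LEMMA 6.1. *For all $Q$ in some neighbourhood of $P$:*

(i) *all fixed points lie in one compact set of positive definite matrices;*

(ii) *$L_Q$ attains its minimum on $\mathcal M$, and every local minimizer on $\mathcal M$ is a fixed point;*

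(iii) *every sequence (2.4) has a limit point which is a fixed point.*

*Moreover, if $Q_n\to P$, every limit of fixed points for $Q_n$ is a fixed point for $P$.*

PROOF. By Lemma 5.1 and continuity, $L_Q(e^{t_0H})\ge1$ for $Q$ near $P$ and $\|H\|=1$. By convexity,
$$L_Q(\Sigma)\ge\|\log\Sigma\|/t_0\qquad\text{whenever }\|\log\Sigma\|\ge t_0. \tag{6.1}$$
Let $\Sigma$ solve (2.3). The convex function $t\mapsto L_Q(\Sigma^t)$ has derivative $\operatorname{tr}[(I-\Sigma^{-1}T)\log\Sigma]=0$ at $t=1$. Hence $L_Q(\Sigma)\le L_Q(I)=0$, and (6.1) gives $\|\log\Sigma\|\le t_0$. This proves (i). Inequality (6.1) also shows that the minimum in (ii) is attained.

Put $f_T(\Sigma)=\log|\Sigma|+\operatorname{tr}\Sigma^{-1}T$. For positive definite $T$, the local minimizers of $f_T$ on $\mathcal M$ are exactly the members of $\Pi(T)$, and all of them are global (Tipping and Bishop (1999), Appendix A). Since $\rho$ is concave, we have the usual majorization
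$$L_Q(\tilde\Sigma)-L_Q(\Sigma)\le f_T(\tilde\Sigma)-f_T(\Sigma),\qquad T=T_Q(\Sigma).$$
A local minimizer of $L_Q$ is therefore one of $f_T$, which proves (ii).

For $\Sigma\in\mathcal M$ let $\delta_Q(\Sigma)=f_T(\Sigma)-\min_{\mathcal M}f_T$, with $T=T_Q(\Sigma)$. This function is jointly continuous and vanishes exactly at the fixed points. The last assertion follows.

For $k\ge1$, the majorization gives
$$L_Q(\Sigma^{(k+1)})\le L_Q(\Sigma^{(k)})-\delta_Q(\Sigma^{(k)}).$$
By (6.1), the iterates stay in a compact set and $\delta_Q(\Sigma^{(k)})\to0$. This proves (iii). ∎

Write $\|H\|_0=\|\Sigma_0^{-1/2}H\Sigma_0^{-1/2}\|$.

LEMMA 6.2. *There is a $\gamma<1$ such that*
$$\|T_Q(\Sigma_1)-T_Q(\Sigma_2)\|_0\le\gamma\|\Sigma_1-\Sigma_2\|_0$$
*for all $Q$ near $P$ and all $\Sigma_1,\Sigma_2$ near $\Sigma_0$.*

PROOF. Change coordinates linearly so that $\Sigma_0=I$. Put $\chi=\min(\phi'/w,\,1-\phi/K)$ where $\phi<K$, and $\chi=0$ elsewhere. This function is continuous. Except possibly at one point $s>0$,
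$$0\le-w'(s)\le\psi(s):=(1-\chi(s))w(s)/s .$$
Since $E_P\phi(|X|^2)=p<K$, we have $\chi(|X|^2)>0$ with positive probability. For symmetric $H\ne0$, the Cauchy–Schwarz inequality then gives
$$E_P[\psi(|X|^2)(X'HX)^2]<E_P[w(|X|^2)|HX|^2]=\|H\|^2 .$$
The function $\psi(d^2)(X'HX)^2$ is bounded and continuous. So there is a $\gamma_1<1$ with
$$E_Q[\psi(d^2)(X'HX)^2]\le\gamma_1\|H\|^2 \tag{6.2}$$
for all $H$ and all $(Q,\Sigma)$ near $(P,I)$.

Now take $H=\Sigma_2^{-1}-\Sigma_1^{-1}$. Then
$$T_Q(\Sigma_1)-T_Q(\Sigma_2)=E_Q[\omega(X)(X'HX)XX'],$$
where $\omega(X)$ lies between $0$ and the average of $\psi(d^2)$ along the segment from $\Sigma_1^{-1}$ to $\Sigma_2^{-1}$. With $\omega$ held fixed, the right side is a self-adjoint, non-negative linear map of $H$. By (6.2) its norm is at most $\gamma_1$. Matrix inversion has Lipschitz constant arbitrarily close to $1$ near $I$, so any $\gamma\in(\gamma_1,1)$ will do. ∎

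THEOREM 6.1. *Assume (W) or (U). There are a neighbourhood of $P$ and a constant $c$ such that, for every $Q$ in the neighbourhood:*

(i) *there is exactly one fixed point $\hat\Sigma(Q)$, and it is the only local minimizer of $L_Q$ on $\mathcal M$ and also the global one;*

(ii) *the iteration (2.4) converges to $\hat\Sigma(Q)$ from every positive definite start, eventually at a geometric rate;*

(iii) *$\|\hat\Sigma(Q)-\Sigma_0\|_0\le c\,\|T_Q(\Sigma_0)-\Sigma_0\|_0$.*

PROOF. By Theorem 5.1(i), the $q$-th eigenvalue of $\Sigma_0$ exceeds the next. So $\Pi$ is single-valued and smooth near $\Sigma_0$. Its derivative $\mathcal P$ at $\Sigma_0$ replaces the $\mathcal S^\perp\times\mathcal S^\perp$ block by the scalar matrix with the same trace, and keeps the other blocks. This is an orthogonal projection for $\|\cdot\|_0$.

By Lemma 6.2, $\Pi\circ T_Q$ has Lipschitz constant at most some $\gamma_2<1$ on a small closed ball about $\Sigma_0$, for all $Q$ near $P$. It maps this ball into itself once $T_Q(\Sigma_0)$ is close enough to $\Sigma_0$. The contraction principle gives exactly one fixed point in the ball, and the bound (iii).

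By Theorem 5.1(iii), Lemma 6.1(i) and the last assertion of that lemma, every fixed point lies in the interior of this ball when $Q$ is close enough to $P$. Lemma 6.1(ii) now gives (i). By Lemma 6.1(iii), every sequence (2.4) enters the ball, which gives (ii). ∎

THEOREM 6.2. *Assume (W) or (U). Let $P_n$ be the empirical distribution of $n$ terms of a stationary ergodic sequence with marginal distribution $P$.*

(i) *Almost surely, the conclusions of Theorem 6.1 hold for $Q=P_n$ and all large $n$. Moreover $\hat\Sigma_n=\hat\Sigma(P_n)\to\Sigma_0$, and the fitted signal space converges to $\mathcal S$.*

(ii) *There are $\epsilon_0,c'>0$, depending on $P$ and $w$, with the following property. If a fraction at most $\epsilon\le\epsilon_0$ of the observations is replaced arbitrarily, the conclusions of Theorem 6.1 still hold for large $n$, and $\limsup\|\hat\Sigma_n-\Sigma_0\|_0\le c'\epsilon$ almost surely.*

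(iii) *Suppose the observations are independent and uncontaminated, and that $w$ is differentiable at $X'\Sigma_0^{-1}X$ almost surely. Then $\sqrt n(\hat\Sigma_n-\Sigma_0)$ has a normal limit with mean zero.*

The differentiability in (iii) is automatic for the $t$ weights, and also under (U).

PROOF. By the ergodic theorem, $P_n\to P$ almost surely. The replacement in (ii) moves $P_n$ by at most $\epsilon$ in total variation, and $w(d^2)XX'$ is bounded. Parts (i) and (ii) therefore follow from Theorem 6.1.

For (iii), $Z_n=\sqrt n(T_{P_n}(\Sigma_0)-\Sigma_0)$ is asymptotically normal. By Theorem 6.1(iii), $\Delta_n=\sqrt n(\hat\Sigma_n-\Sigma_0)$ is bounded in probability.

Near $\Sigma_0$, the map $\Sigma\mapsto w(d^2)XX'$ is Lipschitz uniformly in $X$, and it is almost surely differentiable at $\Sigma_0$. Let $\mathcal A$ be its mean derivative, whose norm is at most $\gamma$ by Lemma 6.2. The supremum of its relative Taylor remainder over a ball of radius $\eta$ is bounded and tends to zero almost surely as $\eta\to0$. Dominated convergence and the law of large numbers give
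$$\sqrt n\,(T_{P_n}(\hat\Sigma_n)-\Sigma_0)=Z_n+\mathcal A\Delta_n+o_p(1).$$
Since $\hat\Sigma_n=\Pi(T_{P_n}(\hat\Sigma_n))$, we conclude that
$$\Delta_n=(I-\mathcal P\mathcal A)^{-1}\mathcal PZ_n+o_p(1).\qquad∎$$

*Remark.* The same results give an estimate of $q$. For independent observations, Lemma 6.2 and the law of the iterated logarithm put the unstructured M-estimate within $O((\log\log n/n)^{1/2})$ of $\Sigma_0$ almost surely. Under (W) or (U), the number of its eigenvalues exceeding $1+n^{-1/4}$ times the smallest is therefore eventually $q$.

## 7. Necessity of the condition on the weight

Let $e_1$ be the first coordinate vector. For $X$ uniform on the sphere with centre $\mu e_1$ and radius $\tau$, put
$$J(\mu,\tau)=E[(X_1^2-X_2^2)\,w(|X|^2)].$$

LEMMA 7.1. *If $F$ is not convex, then $J(\mu,\tau)<0$ for some $0<\mu<\tau$. If $F$ is convex but not strictly convex, then $J(\mu,\tau)=0$ for some $0<\mu<\tau$.*

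PROOF. Fix $0<\mu<\tau$ and let
$$G(u)=E[(X_1^2-X_2^2)|X|^{-2a-2}(|X|^2-u)_+].$$
After a rotation through $45^\circ$, this is $2G_S$ with $\Sigma=I$ and $y_1y_2=\mu^2/2$. By Lemma 4.3, $G\ge0$ and $G\not\equiv0$. Clearly $G$ vanishes for $u\ge(\tau+\mu)^2$ and is affine for $u\le(\tau-\mu)^2$.

In the notation of Section 4, $mr\ge\tau^2-\mu^2$. Hence $b_k/m\le(\tau^2-\mu^2)^{-1}$, and also $C\le(\tau-\mu)^{-p}$. Letting $m\to0$ in (4.4) gives $\int u^{-3}G(u)\,du<\infty$. So the affine piece is zero.

Thus $G$ is supported on $\mathcal I=[(\tau-\mu)^2,(\tau+\mu)^2]$. Furthermore, $(X_1^2-X_2^2)|X|^{-2a-2}$ is orthogonal to every affine function of $|X|^2$.

If $F$ is affine on an interval, choose $\mathcal I$ inside it. Then $J=0$.

If $F$ is not convex, let $\tilde w(s)=\int w(ts)\eta(t)\,dt$, where $\eta$ is a smooth probability density supported near $1$. When the support is small enough, the smooth function $\tilde F(s)=s^{a+1}\tilde w(s)$ is not convex. Choose $\mathcal I$ on which $\tilde F''<0$. By Taylor's formula and the orthogonality just noted,
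$$\int t^{-1}J(\sqrt t\,\mu,\sqrt t\,\tau)\,\eta(t)\,dt=E[(X_1^2-X_2^2)\tilde w(|X|^2)]=\int_{\mathcal I}G(u)\tilde F''(u)\,du<0 .$$
Hence $J$ takes a negative value. ∎

THEOREM 7.1.

(i) *If $F$ is not strictly convex, there is a distribution (2.1) satisfying (d), with $\mathcal S$ spanned by $e_1$, for which*
$$\Sigma_0=\operatorname{Diag}(\lambda,\sigma^2,\dots,\sigma^2),\qquad\lambda\le\sigma^2 .$$
*For this distribution no solution of (2.3) has $\mathcal C(B)=\mathcal S$.*

(ii) *If $F$ is not convex, one can have $\lambda<\sigma^2$. The signal direction fitted at any fixed point is then bounded away from $\mathcal S$, uniformly for $Q$ near $P$. In particular, the structured estimate of the signal direction is inconsistent.*

(iii) *For Huber's weight, (ii) occurs in every dimension $p\ge2$ with $Y$ and $N$ independent.*

PROOF. Take $\mu$ and $\tau$ from Lemma 7.1. With probability $\epsilon$, let $Y=\pm\mu e_1$ and $|N|=\tau$. Otherwise let $Y=0$ and $|N|=\tau_0$. For small $\epsilon$, we can choose $\tau_0>0$ so that $E\phi(|X|^2)=p$, since $\phi(0)=0$ and $K>p$. Then
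$$T_P(I)=\operatorname{Diag}(t_1,t_2,\dots,t_2),\qquad t_1+(p-1)t_2=p,\qquad t_1-t_2=\epsilon J(\mu,\tau).$$
By symmetry, $\Sigma_0$ has the diagonal form stated.

If $J=0$, then $\Sigma_0=I$. If $J<0$, then $t_1<1$ and $\Sigma_0\ne I$. By Lemma 5.1, the convex function $t\mapsto L_P(\Sigma_0^t)$ then has a negative derivative at $0$. This derivative is
$$\operatorname{tr}[(I-T_P(I))\log\Sigma_0]=(1-t_1)\log(\lambda/\sigma^2),$$
so $\lambda<\sigma^2$.

A solution of (2.3) with $\mathcal C(B)=\mathcal S$ would satisfy $T=\Sigma$ by symmetry. It would thus equal $\Sigma_0$, which is impossible as $\lambda\le\sigma^2$. This proves (i).

When $\lambda<\sigma^2$, no scalar matrix is a fixed point for $P$ either, since it too would equal $\Sigma_0$. The fixed points for $P$ therefore form a compact set on which the leading eigenvector is well defined and never lies in $\mathcal S$. Lemma 6.1 gives (ii).

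For (iii), let $Y=\pm\mu e_1$ with equal probabilities. Independently, let $|N|=\kappa$ with a fixed probability $\epsilon\in(0,p/K)$, and $|N|=\tau_\mu$ otherwise. Choose $\tau_\mu$ so that $E\phi(|X|^2)=p$. This is possible for small $\mu$, and as $\mu\to0$,
$$\tau_\mu^2\to\beta(p-\epsilon K)/(1-\epsilon)\in(0,\kappa^2).$$
The weight is constant on the smaller sphere for small $\mu$, so $J(\mu,\tau_\mu)=\mu^2/\beta$.

On the larger sphere, write $N=\kappa\xi$ with $\xi$ uniform on the unit sphere. There $\beta w(|X|^2)=1-2\mu(\xi_1)_+/\kappa+O(\mu^2)$, uniformly in $\xi$. Hence
$$\beta J(\mu,\kappa)=-2\kappa\mu\,E[(\xi_1)_+(\xi_1^2-\xi_2^2)]+O(\mu^2).$$
By symmetry, the expectation equals $\tfrac14E[(|\xi_1|-|\xi_2|)(\xi_1^2-\xi_2^2)]>0$. So
$$t_1-t_2=\epsilon J(\mu,\kappa)+(1-\epsilon)J(\mu,\tau_\mu)<0$$
for small $\mu$, and the preceding argument applies. ∎

Theorems 5.1 and 7.1 together give the characterization.

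COROLLARY 7.1. *For $p\ge2$ and a weight satisfying (a)–(c), the following are equivalent.*

(i) *$s^{p/2+1}w(s)$ is strictly convex.*

(ii) *For every distribution (2.1) satisfying (d), the M-functional is $\Gamma+\sigma^2I_p$, with $\Gamma$ non-negative definite and with column space $\mathcal S$.*

(iii) *For every such distribution, the population equations (2.3) have exactly one solution $\Sigma$ with $B$ of rank $q$, and for this solution $\mathcal C(B)=\mathcal S$.*
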